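# Optimality of the Christoffel Function Stopping Rule for Four Conjugate Gradient Type Methods for Ill-Posed Problems

Claude

*Autonomous unpublished manuscript*

We prove that the standard stopping rules for the methods CGNE, CGME, MR and CG are optimal in the sense of Engl and Gfrerer. For each individual solution and each known noise bound, the error of the stopped iterate is at most a constant times the error of the best iterate under the least favorable perturbation. The operator is any bounded linear operator between Hilbert spaces (selfadjoint and positive semidefinite for MR and CG), the iteration starts at zero, and the arithmetic is exact. No source condition is needed. The constant depends only on the safety factor $\tau>1$ of the rule; for CGNE and $\tau=3$ it can be taken to be $16$. All four rules monitor a Christoffel function of the data. For CGNE we also prove a semiconvergence theorem that requires no assumption on the noise.

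## 1. Introduction

A stopping rule for an iterative regularization method can be judged in two ways. It is *order-optimal* if it attains the best uniform convergence rate on certain sets of smooth solutions. It is *optimal* if, for each single solution, its worst-case error is within a constant factor of the worst-case error of the best iterate. An optimal rule thus extracts whatever accuracy the method has to offer.

Optimal rules go back to Gfrerer [2] and Engl and Gfrerer [1]; see also Raus and Hämarik [12]. That theory concerns linear methods, and it rests on the monotonicity of their filter functions. Hanke and Engl [6] examined a method whose filters are oscillating orthogonal polynomials, the $\nu$-method. They obtained an order-optimal rule from Christoffel functions, asked whether it is optimal, and showed by an example that it is not.

The most widely used methods with oscillating filters are those of conjugate gradient type. They present a second difficulty: the polynomials depend on the data, so a change of the noise changes the filters. Nemirovskii [11] proved order-optimality of the discrepancy principle for CGNE. Hanke [4, 5] treated the other methods, using a sum of reciprocal squared residuals for CGME and CG. Further rules, among them a monotone error rule, are compared numerically by Hämarik and Palm [3].

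More recently, Hucker and Reiß [8] proved an oracle-type inequality for the prediction error of CGNE under white noise. As they point out, its benchmark is an upper bound for the error and not the error of the best iterate. Comparisons with other methods are found in [9], for gradient flow and ridge regression, and in [10], for the truncated singular value decomposition. To our knowledge, optimality in the sense of [1, 6] has not been established for any conjugate gradient type method.

We establish it for all four classical methods (Theorem 5.3), with MR and CG restricted as usual to selfadjoint semidefinite problems. The rules are the known ones, with a safety factor $\tau>1$, and the constant is independent of the operator, the solution and the noise level. For CGNE, MR and CG we prove more (Theorem 5.2): the stopped iterate is comparable with the best iterate *for the same data*, up to the error bound of an ideally tuned spectral cut-off. This stronger statement is false for CGME (Example 6.1).

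The main observation is that the oscillating part of a residual polynomial is controlled by the low-frequency part of the iterate itself. For CGNE it leads to a substitute for monotonicity (Theorem 3.3). The iterates approach each spectral cut-off solution monotonically until their residual reaches the residual of that solution. No later iterate is closer to it by more than a factor $3$.

## 2. Preliminaries

Let $K\ne0$ be a bounded linear operator between real Hilbert spaces, let $x\perp\mathscr N(K)$, and put $g=Kx$. Given $\varepsilon>0$, we call data $y$ *admissible* if $\|y-g\|\le\varepsilon$. For an iterative method with iterates $x_j=x_j(y)$, the *optimal error* is

$$e_{\rm opt}=\sup_{\|y-g\|\le\varepsilon}\ \inf_j\|x-x_j(y)\|. \tag{2.1}$$

As in [6, Eq. (2.15)], a stopping rule is optimal if its error is at most $Ce_{\rm opt}$ for all admissible data.

We treat two settings at once, distinguished by an exponent $a$.

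- **$a=1$.** The operator $K$ is arbitrary. We write $P_B$ and $Q_B$ for the spectral projectors of $K^*K$ and $KK^*$ belonging to a Borel set $B$.
- **$a=2$.** The operator $K$ is selfadjoint and positive semidefinite, and $P_B=Q_B$ are its own spectral projectors.

In both settings $KP_B=Q_BK$. The spectral measure of the data is $\mu(B)=\|Q_By\|^2$, and we put

$$\|\varphi\|_B^2=\int_B\varphi(\lambda)^2\lambda^{-a}\,d\mu(\lambda),$$

where the integrand is extended to $\lambda=0$ by continuity.

For a threshold $t>0$ we use the notation

$$L=[0,t),\qquad H=[t,\infty),\qquad M=\mu(L),\qquad z=z_t=K^\dagger Q_Hy .$$

Thus $z$ is a *spectral cut-off solution*, and $\|y-Kz\|^2=M$. For admissible data,

$$\|x-z\|^2\le\|P_Lx\|^2+\varepsilon^2t^{-a}. \tag{2.2}$$

Up to a factor $\sqrt2$, the best error bound obtainable from (2.2) is

$$\omega=\omega(x,\varepsilon)=\inf_{t>0}\max\{\|P_{[0,t)}x\|,\ \varepsilon t^{-a/2}\}. \tag{2.3}$$

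A polynomial $q=1-\lambda u$ defines the approximation $x[q]=u(K^*K)K^*y$ if $a=1$, and $x[q]=u(K)y$ if $a=2$. By the spectral theorem,

$$\|y-Kx[q]\|^2=\int q^2d\mu,\qquad \|z-x[q]\|^2=\|1-q\|_L^2+\|q\|_H^2 . \tag{2.4}$$

## 3. Conjugate Gradient Type Methods

Let $n\le\infty$ be the number of nonzero points in the support of $\mu$. For integers $0\le j\le n$, let $p_j$ and $\pi_j$ be the polynomials of degree $j$ that have value $1$ at the origin and are orthogonal to all polynomials of lower degree with respect to $\lambda\,d\mu$ and $d\mu$, respectively. Their zeros are simple and positive, and they lie in the convex hull of the support of the respective measure. The zeros of $p_j$ and $p_{j+1}$ interlace; see [4, 13].

The four methods are given by the following table, cf. [4, Chap. 2]. If $n$ is finite, they end at $j=n$.

| | $x_j=x[p_j]$ | $x_j=x[\pi_j]$ |
|---|---|---|
| $a=1$ | CGNE (CGLS, LSQR) | CGME (minimal error method) |
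| $a=2$ | MR (minimal residual method) | CG (Hestenes–Stiefel method) |

The Christoffel function of $\mu$ at the origin is

$$\Lambda_j=\min_{\deg q\le j,\ q(0)=1}\int q^2d\mu=\int p_j^2d\mu=\Bigl(\sum_{l=0}^j\Bigl(\int\pi_l^2d\mu\Bigr)^{-1}\Bigr)^{-1}, \tag{3.1}$$

with the conventions $1/0=\infty$ and $1/\infty=0$. For $j<n$ let

$$h_j=\sum_{l=0}^j\frac{p_l}{\int\lambda p_l^2d\mu}.$$

Orthogonality gives

$$\int p_jq\,d\mu=\Lambda_jq(0),\qquad \int\lambda h_jq\,d\mu=q(0)\qquad(\deg q\le j). \tag{3.2}$$

Testing against such polynomials $q$, we find

$$p_{j+1}=p_j-(\Lambda_j-\Lambda_{j+1})\lambda h_j,\qquad \pi_{j+1}=p_j-\Lambda_j\lambda h_j . \tag{3.3}$$

Following [8], we interpolate. For $s=j+\alpha$ with $0\le\alpha\le1$, put $p_s=(1-\alpha)p_j+\alpha p_{j+1}$. By (3.2),

$$r(s)^2:=\int p_s^2d\mu=\Lambda_{j+1}+(1-\alpha)^2(\Lambda_j-\Lambda_{j+1}), \tag{3.4}$$

so $r$ is continuous and nonincreasing.

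The polynomial $p_s$ also has only simple positive zeros. Indeed, for $0<\alpha<1$ its signs at the $j+1$ zeros of $p_{j+1}$ and at $+\infty$ alternate, by interlacing.

Let $q$ be any of the polynomials $p_s$, $\pi_j$. We denote its smallest zero by $\theta=\theta(q)$, with $\theta=\infty$ if $q\equiv1$, and we put $T(q)=-q'(0)$. Define

$$f_q=1-q\ \text{ on }[0,\theta],\qquad f_q=1\ \text{ on }(\theta,\infty).$$

The factorization of $q$ shows that on $[0,\theta]$ it is convex, nonincreasing, and bounded above by both $1-\lambda/\theta$ and $e^{-T(q)\lambda}$. Hence $f_q$ is concave and nondecreasing, and

$$f_q\ge\min\{\lambda/\theta,1\},\qquad \tfrac12\min\{T(q)\lambda,1\}\le f_q\le\min\{T(q)\lambda,1\}. \tag{3.5}$$

Interlacing also shows that

$$0<h_j\le h_j(0)\qquad\text{on }[0,\theta(p_j)]. \tag{3.6}$$

By (3.3) and (3.6), $p_{s'}\le p_s\le p_j$ on $[0,\theta(p_j)]$ whenever $j\le s\le s'\le j+1$. Consequently $\theta(p_s)$ is nonincreasing in $s$, while $f_{p_s}$ and $T(p_s)$ are nondecreasing. Moreover, $T(\pi_j)\ge T(p_j)$ by (3.3). For $p_s$ these facts are essentially contained in [8, Sect. 4].

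The next lemma uses Nemirovskii's device of dividing out the first zero [11]. Inequality (3.7) is known [8, Proposition 4.6]. The other two inequalities will control the oscillations.

**LEMMA 3.1.** *Let $q=p_s$ with $s>0$, and let $\theta=\theta(q)$. Then*

$$r(s)^2\le\int_{[0,\theta)}q\,d\mu, \tag{3.7}$$

$$\int_{(\theta,\infty)}\frac{q^2}{\lambda}\,d\mu\le\frac1{4\theta^2}\int_{[0,\theta)}\lambda\,d\mu, \tag{3.8}$$

$$\int_{(\theta,\infty)}\frac{q^2}{\lambda}\,d\mu\le\frac{\mu([0,\theta))}{\theta}. \tag{3.9}$$

*Inequality (3.9) also holds for $q=\pi_j$, $j\ge1$.*

*Proof.* Let $u=q/(\theta-\lambda)$. On $[0,\theta]$ we have $0\le q\le1$ and $0\le\theta u\le1$. For $\lambda>\theta$ we have $qu=-q^2/(\lambda-\theta)$.

Write $s=j+\alpha$ with $0<\alpha\le1$. The leading coefficients of $u$ and $p_j$ have the same sign, so $u-cp_j$ has degree less than $j$ for some $c>0$. Therefore

$$\int\lambda qu\,d\mu=(1-\alpha)c\int\lambda p_j^2d\mu\ge0 .$$

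Splitting this integral at $\theta$ and using $\lambda/(\lambda-\theta)\ge4\theta/\lambda$ for $\lambda>\theta$, we obtain (3.8).

Since $r(s)^2=\int(\theta-\lambda)qu\,d\mu$, we also have $r(s)^2\le\theta\int qu\,d\mu$. This implies (3.7) and $\int qu\,d\mu\ge0$. Splitting the last integral at $\theta$ gives (3.9). For $q=\pi_j$ that integral vanishes by orthogonality, and (3.9) follows in the same way. ∎

**LEMMA 3.2.** *Let $t>0$. If $r(s)^2\ge M$, then $\theta(p_s)\ge t$. If $\Lambda_j>M$, then $j<n$ and*

$$h_j(0)\le\frac1{t(\Lambda_j-M)}. \tag{3.10}$$

*Proof.* If $r(s)^2\ge M$ and $\theta(p_s)<t$, then (3.7) forces $\mu((0,t))=0$. But then $\lambda\,d\mu$ is supported in $H$, and $\theta(p_s)\ge\theta(p_{\lceil s\rceil})\ge t$, a contradiction.

Now let $\Lambda_j>M$. For finite $n$ we have $\Lambda_n=\mu(\{0\})\le M$, so $j<n$. By the first part, (3.6) holds on $L$. Together with (3.2) and the minimum property (3.1), this gives

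$$h_j(0)=\int\lambda h_j^2d\mu\ge t\Bigl(\int h_j^2d\mu-\int_Lh_j^2d\mu\Bigr)\ge t\,h_j(0)^2(\Lambda_j-M).\qquad∎$$

We can now relate CGNE to spectral cut-off. Neither the solution nor the noise level enters. For $M=0$, part (i) below is the error monotonicity of Hestenes and Stiefel [7].

**THEOREM 3.3.** *Let $a=1$, let $y$ be arbitrary, and let $x_s=x[p_s]$ be the interpolated CGNE iterates. Let $t>0$.*

(i) *The distance $\|z_t-x_s\|$ is nonincreasing on the interval $\{s:r(s)^2\ge M\}$.*

(ii) *For all $s\le s'$,*

$$\|z_t-x_s\|\le3\|z_t-x_{s'}\|+\Bigl(\frac{(r(s)^2-M)_+}{t}\Bigr)^{1/2}.$$

*Proof.* (i) For $s=j+\alpha$ with $0<\alpha<1$, equations (2.4) and (3.3) give

$$\frac d{ds}\|z-x_s\|^2=-2(\Lambda_j-\Lambda_{j+1})\Bigl(\int p_sh_j\,d\mu-\int_Lh_j\,d\mu\Bigr).$$

By (3.2) the first integral equals $h_j(0)\bigl((1-\alpha)\Lambda_j+\alpha\Lambda_{j+1}\bigr)$, which is at least $h_j(0)r(s)^2$. If $r(s)^2\ge M$, then Lemma 3.2 and (3.6) bound the second integral by $h_j(0)M$. The derivative is therefore nonpositive.

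(ii) We first compare $1-q$ with $f_q$, where $q$ is any of the polynomials $p_s$. If $\theta=\theta(q)\ge t$, the two functions agree on $L$. Otherwise they agree on $[0,\theta]$ and differ by $q$ beyond $\theta$. From (3.8) and (3.5),

$$\|q\|_{(\theta,\infty)}\le\tfrac12\|f_q\|_{[0,\theta]} .$$

Since $b^2+(c+b/2)^2\le\frac74(b^2+c^2)$ for real $b$ and $c$, we conclude in either case that

$$\tfrac47\|f_q\|_L^2\le\|1-q\|_L^2\le\tfrac74\|f_q\|_L^2 . \tag{3.11}$$

Now put

$$p=p_s,\quad f=f_{p_{s'}},\quad U=\|1-p_{s'}\|_L,\quad V=\|p_{s'}\|_H,\quad \Delta=(r(s)^2-M)_+ .$$

Because $f_p\le f$, (3.11) yields $\|1-p\|_L\le\frac74U$.

On $H$ we write $p=p(1-f)+pf$. The function $1-f$ vanishes beyond $\theta(p_{s'})$. Up to that point it equals $p_{s'}$, and $0\le p\le1$ there. Hence $\|p(1-f)\|_H\le V$.

For the second term, note that $1-p^2\le2f_p\le2f$ everywhere. Thus

$$\int_Hp^2d\mu=r(s)^2-M+\int_L(1-p^2)\,d\mu\le\Delta+2\int_Lf\,d\mu .$$

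As $f\le1$ and $f(\lambda)/\lambda$ is nonincreasing,

$$\|pf\|_H^2\le\frac{f(t)}t\int_Hp^2d\mu\le\frac\Delta t+2\|f\|_L^2\le\frac\Delta t+\frac72U^2 .$$

Inserting these estimates into (2.4), we obtain

$$\|z-x_s\|\le\Bigl(\tfrac{49}{16}U^2+\bigl(V+\sqrt{7/2}\,U\bigr)^2\Bigr)^{1/2}+\sqrt{\Delta/t}.$$

The expression under the first root is at most $(\frac{49}{16}+\frac92)(U^2+V^2)\le9\|z-x_{s'}\|^2$. ∎

**COROLLARY 3.4.** *For CGNE with arbitrary $x$ and $y$, and for $s_1\le s\le s_2$,*

$$\|x-x_s\|\le3\max\{\|x-x_{s_1}\|,\|x-x_{s_2}\|\}+4\inf_{t>0}\|x-z_t\| .$$

*Proof.* Fix $t$. If $r(s)^2\ge M$, use (i) with $s_1$; otherwise use (ii) with $s_2$. Then apply the triangle inequality. ∎

Up to constant factors, then, the error curve of CGNE has a single valley above the level of the best cut-off error.

## 4. The Stopping Rule

**ALGORITHM 4.1.** Fix $\tau>1$. Stop at the first integer $k\ge0$ with $\Lambda_k\le\tau^2\varepsilon^2$.

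By (3.1), for CGNE and MR this is the discrepancy principle $\|y-Kx_k\|\le\tau\varepsilon$. For CGME and CG it is Hanke's rule [4, 5],

$$\sum_{j=0}^k\|y-Kx_j\|^{-2}\ge(\tau\varepsilon)^{-2}.$$

For admissible data the index $k$ exists, because $\Lambda_j$ decreases to $\mu(\{0\})\le\varepsilon^2$. If $n=\infty$, this is seen by inserting $(1-\lambda/b)^j$ with a large fixed $b$ into (3.1).

From now on $y$ is admissible, and $\lesssim$ denotes an inequality up to a factor that depends only on $\tau$. If $x=0$, then $k=0$ and the error vanishes. We therefore assume $x\ne0$, so that $\omega>0$. We fix the threshold $t$, independently of $y$, by

$$t^{a/2}=\vartheta\varepsilon/\omega,\qquad \vartheta=\min\{1,(\tau-1)/2\}. \tag{4.1}$$

If $t'<t$, then $\varepsilon t'^{-a/2}>\omega$. The terms of a minimizing sequence in (2.3) thus eventually exceed $t'$, so $\|P_{[0,t')}x\|\le\omega$. Letting $t'\to t$, we get $\|P_Lx\|\le\omega$ and hence $\|Q_Lg\|\le\vartheta\varepsilon$. With (2.2), this gives

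$$\|P_Lx\|\le\omega,\qquad M\le(1+\vartheta)^2\varepsilon^2,\qquad\|x-z\|\le(1+\vartheta^{-2})^{1/2}\omega . \tag{4.2}$$

If $k=0$, then $\|g\|\le(\tau+1)\varepsilon$, and for all four methods

$$\|x-x_k\|=\|x\|\le\|P_Lx\|+t^{-a/2}\|g\|\le\bigl(1+(\tau+1)/\vartheta\bigr)\omega . \tag{4.3}$$

For the rest of this section let $k\ge1$, and abbreviate

$$p=p_{k-1},\qquad h=h_{k-1},\qquad\Lambda=\Lambda_{k-1},\qquad T=T(p).$$

Put $c_\tau=1-(1+\vartheta)^2/\tau^2>0$. Since $\Lambda>\tau^2\varepsilon^2$, (4.2) and Lemma 3.2 give

$$\Lambda-M\ge c_\tau\Lambda,\qquad\theta(p)\ge t,\qquad\Lambda h(0)\le\frac1{c_\tau t}. \tag{4.4}$$

By (3.3), (3.5) and (3.6), it follows that on $L$

$$p_j\le1\ \text{ and }\ \pi_j\le1\qquad(0\le j\le k), \tag{4.5}$$

$$0\le1-q\le\min\{T\lambda,1\}+\frac{\lambda}{c_\tau t}\qquad(q=p_k\text{ or }q=\pi_k). \tag{4.6}$$

For $S\ge0$ define

$$N(S)=\|\min\{S\lambda,1\}\|_L .$$

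This function is nondecreasing and subadditive, and $N(S)\le S^{a/2}M^{1/2}$.

**LEMMA 4.2.** *For each of the four methods, $\|x-x_k\|\lesssim\omega+N(T)$.*

*Proof.* Let $q$ be $p_k$ or $\pi_k$. By (4.6),

$$\|1-q\|_L\le N(T)+c_\tau^{-1}t^{-a/2}M^{1/2}.$$

The stopping rule gives $\|p_k\|_H\le\tau\varepsilon t^{-a/2}$. Further, $p_k-\pi_k=\Lambda_k\lambda h$, so (3.2) and (4.4) yield

$$\|p_k-\pi_k\|_H^2\le\Lambda_k^2\,t^{1-a}h(0)\le c_\tau^{-1}\tau^2\varepsilon^2t^{-a}.$$

The assertion follows from (2.4), (4.1) and (4.2). ∎

It remains to bound $T$. The comparison polynomial in the next lemma need not belong to the data $y$, which will be essential for CGME.

**LEMMA 4.3.** *Let $q$ be any polynomial with $\deg q\le k$, $q(0)=1$, and $q\le1$ on $L$. Then, with $T(q)=-q'(0)$,*

$$T\lesssim T(q)+\bigl(\|q\|_H/\varepsilon\bigr)^{2/a}.$$

*Proof.* The polynomial $(q-p)/\lambda$ has degree at most $k-1$ and takes the value $T-T(q)$ at the origin. On $L$ we have $0\le p\le1$ and $q-p\le1-p\le T\lambda$. Hence (3.2) gives

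$$\Lambda\,(T-T(q))=\int p\,\frac{q-p}\lambda\,d\mu\le MT+\int_H\frac{p(q-p)}\lambda\,d\mu .$$

If $a=1$, the last integral is at most $\frac14\|q\|_H^2$. If $a=2$, it is at most $\Lambda^{1/2}\|q\|_H$ by the Cauchy–Schwarz inequality. Now use $\Lambda-M\ge c_\tau\Lambda$ and $\Lambda>\varepsilon^2$. ∎

## 5. Optimality of Algorithm 4.1

We start with a lower bound for the optimal error.

**PROPOSITION 5.1.** *For each of the four methods, $e_{\rm opt}\ge\omega$.*

*Proof.* If $\|g\|\le\varepsilon$, then $y=0$ is admissible, and $e_{\rm opt}\ge\|x\|\ge\omega$.

Otherwise there are $b>0$ and $\gamma\in[0,1]$ such that $w=P_{[0,b)}x+\gamma P_{\{b\}}x$ satisfies $\|Kw\|=\varepsilon$. The spectral measure of the admissible data $y=g-Kw$ is supported in $[b,\infty)$. The zeros of the polynomial $q$ of any iterate $x_j$ lie in the same interval, so $0\le q(b)\le1$. Since

$$P_{[0,b]}x_j=(1-q(b))(1-\gamma)P_{\{b\}}x,$$

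we have $\|x-x_j\|\ge\|w\|$ for all $j$. Finally,

$$\|w\|\ge\max\{\|P_{[0,b)}x\|,\ \varepsilon b^{-a/2}\}\ge\omega .\qquad∎$$

**THEOREM 5.2.** *Let $\tau>1$. Consider CGNE, or, if $K$ is selfadjoint and positive semidefinite, MR or CG. For all admissible data, the index $k$ of Algorithm 4.1 satisfies*

$$\|x-x_k\|\lesssim\inf_j\|x-x_j\|+\omega(x,\varepsilon). \tag{5.1}$$

*For CGNE with $\tau=3$ we have $\|x-x_k\|\le3\inf_j\|x-x_j\|+13\,\omega(x,\varepsilon)$.*

*Proof.* By (4.3) we may assume $k\ge1$. Fix an index $j$.

For CGNE, choose $s=k-1+\alpha\in(k-1,k]$ with $r(s)=\tau\varepsilon$. Then $r(s)^2\ge M$. We apply Theorem 3.3(i) if $j\le s$, and Theorem 3.3(ii) otherwise. In both cases

$$\|x-x_s\|\le3\|x-x_j\|+4\|x-z\|+\tau\varepsilon t^{-1/2}.$$

By (3.2)–(3.4) and (4.4), the remainder of the last step satisfies

$$\|x_k-x_s\|^2=(1-\alpha)^2(\Lambda-\Lambda_k)^2h(0)\le r(s)^2\Lambda h(0)\le\frac{\tau^2\varepsilon^2}{c_\tau t}.$$

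Now (4.1) and (4.2) give (5.1). For $\tau=3$ we have $\vartheta=1$ and $c_\tau=5/9$, and the coefficient of $\omega$ is $4\sqrt2+3+9/\sqrt5<13$.

For MR and CG we have $a=2$. Let $q$ be the polynomial of $x_j$, and put $\theta=\theta(q)$ and $d=\|z-x_j\|$. If $\theta<t$, then (3.9) and (3.5) give

$$\|q\|_{(\theta,\infty)}^2\le\theta^{-2}\mu([0,\theta))\le\|1-q\|_{[0,\theta)}^2 .$$

If $\theta\ge t$, then $f_q=1-q$ on $L$. In either case $\|f_q\|_L\le2\|1-q\|_L\le2d$, so $N(T(q))\le4d$ by (3.5).

Next we have

$$T\lesssim T(q)+d/\varepsilon .$$

For $j\le k$ this follows from Lemma 4.3 and (4.5). For $j>k$ it follows from $T\le T(p_j)\le T(q)$. The properties of $N$ now yield

$$N(T)\lesssim N(T(q))+M^{1/2}d/\varepsilon\lesssim d\lesssim\|x-x_j\|+\omega ,$$

and Lemma 4.2 completes the proof. ∎

We come to the main result.

**THEOREM 5.3.** *For every $\tau>1$ there is a constant $C_\tau$ with the following property. Let $K$ be bounded, let $x\perp\mathscr N(K)$, and let $\varepsilon>0$. Consider CGNE or CGME, or, if $K$ is selfadjoint and positive semidefinite, MR or CG. Then the index $k(y)$ of Algorithm 4.1 satisfies*

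$$\sup_{\|y-Kx\|\le\varepsilon}\|x-x_{k(y)}(y)\|\ \le\ C_\tau\sup_{\|y-Kx\|\le\varepsilon}\ \inf_j\|x-x_j(y)\| .$$

*For CGNE with $\tau=3$, the inequality holds with the constant $16$.*

*Proof.* For CGNE, MR and CG, combine Theorem 5.2 with Proposition 5.1.

Consider CGME, so that $a=1$, and write $E=e_{\rm opt}$. Then $0<\omega\le E\le\|x\|$. Fix admissible data $y$. By (4.3) we may assume $k\ge1$, and by Lemma 4.2 we have to show that $N(T)\lesssim E$. Put

$$\eta=\|Q_L(y-g)\|,\qquad\phi_S(\lambda)=\min\{S\lambda^{1/2},\lambda^{-1/2}\}.$$

Writing $y=g+(y-g)$, we obtain

$$N(T)\le\|P_Lx\|+\eta\sup_{\lambda_0}\phi_T(\lambda_0).$$

Here $\lambda_0$ runs through the spectrum of $KK^*$ in $(0,t)$, and an empty supremum is zero. It therefore suffices to prove, for each such $\lambda_0$, that

$$\eta\,\phi_T(\lambda_0)\lesssim E . \tag{5.2}$$

Since $\phi_T(\lambda_0)\le\lambda_0^{-1/2}$ and $\eta\le\varepsilon$, this is clear if $2\lambda_0\ge t$ or if $\eta\le3\lambda_0^{1/2}\omega$. Assume that neither holds.

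*Step 1: a second perturbation.* Let $J=(\lambda_0/2,2\lambda_0)$, choose a unit vector $v$ in the range of $Q_J$, and put

$$\tilde y=Q_Hy+Q_{[2\lambda_0,t)}g+\tfrac12\eta v .$$

Then $Q_H\tilde y=Q_Hy$ and

$$\|Q_L(\tilde y-g)\|\le(2\lambda_0)^{1/2}\omega+\tfrac12\eta\le\bigl(\tfrac{\sqrt2}3+\tfrac12\bigr)\eta\le\eta .$$

Hence $\tilde y$ is admissible. We mark the quantities belonging to $\tilde y$ by a tilde. Both data have the same cut-off solution $z$ and the same norm $\|\cdot\|_H$.

By the definition of $E$ there is an index $j$ with $\|x-\tilde x_j\|\le2E$. Let $q=\tilde\pi_j$. From (2.4) and (4.2),

$$\int_J\frac{(1-q)^2}{\lambda}\,d\tilde\mu+\|q\|_H^2\lesssim E^2 . \tag{5.3}$$

*Step 2: comparison of the two iterations.* We claim that

$$T\lesssim T(q)+E^2/\varepsilon^2 . \tag{5.4}$$

Let $l=\min\{k,\tilde k\}$. By (4.5) for the data $\tilde y$, the polynomials $\tilde p_i$ and $\tilde\pi_i$ with $i\le l$ satisfy the hypotheses of Lemma 4.3. (For $i=0$ this is trivial.) If $j\le l$, then (5.4) follows from that lemma and (5.3).

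Let $j>l$. We have $\tilde\Lambda_l\lesssim\varepsilon^2$. For $l=\tilde k$ this is the stopping rule. For $l=k$, note that $|p_k|\lesssim1$ on $L$ by (4.6), so that

$$\tilde\Lambda_k\le\int p_k^2\,d\tilde\mu\lesssim\Lambda_k+\tilde M\lesssim\varepsilon^2 .$$

It follows that $\|\tilde p_l\|_H^2\le\tilde\Lambda_l/t\lesssim\omega^2$. Since $T(\tilde p_l)\le T(q)$, Lemma 4.3 applied to $\tilde p_l$ proves (5.4).

*Step 3: the error on $J$.* The restriction of $\tilde\mu$ to $[0,2\lambda_0)$ is concentrated on $J$ and has mass $\eta^2/4$. Let $\theta=\theta(q)$. If $\theta<2\lambda_0$, then (3.5) gives

$$\frac{(1-q)^2}{\lambda}\ge\frac{\lambda}{\theta^2}\ge\frac1{4\theta}\qquad\text{on }J\cap[0,\theta).$$

By (3.9) we then have

$$\int_{(\theta,\infty)}\frac{q^2}\lambda\,d\tilde\mu\le4\int_J\frac{(1-q)^2}\lambda\,d\tilde\mu .$$

If $\theta\ge2\lambda_0$, then $f_q=1-q$ on $J$. In both cases (5.3) implies $\int_Jf_q^2\lambda^{-1}d\tilde\mu\lesssim E^2$.

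By (3.5), $f_q(\lambda)\lambda^{-1/2}\ge2^{-3/2}\phi_{T(q)}(\lambda_0)$ on $J$. Therefore $\eta\,\phi_{T(q)}(\lambda_0)\lesssim E$.

Finally, $\phi_S$ is nondecreasing and subadditive in $S$, and $\phi_S\le S^{1/2}$. Thus (5.4) yields

$$\eta\,\phi_T(\lambda_0)\lesssim\eta\,\phi_{T(q)}(\lambda_0)+\eta E/\varepsilon\lesssim E ,$$

which is (5.2). ∎

## 6. Comparison with the Best Iterate for Fixed Data

The term $\omega$ cannot be omitted from (5.1). If $y=g$ is an eigenvector with $0<\|g\|\le\varepsilon$, then the rule stops at $k=0$, whereas $x_1=x$.

The following example settles two further points. First, (5.1) fails for CGME, so the passage to a second perturbation in the last proof is needed. Second, $e_{\rm opt}/\omega$ is unbounded for CGNE and CGME, so Theorem 5.3 cannot be obtained by bounding the actual error by that of spectral cut-off.

**EXAMPLE 6.1.** Let $m>16$ and $\beta=m^{-1/2}$, and choose distinct points $\xi_1,\dots,\xi_m\in[\frac12,1]$. The polynomial $\Pi(\lambda)=\prod_i(1-\lambda/\xi_i)$ satisfies

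$$0<\Pi(2\beta)\le e^{-\sqrt m}\,\Pi(\beta)\le e^{-\sqrt m}.$$

Let $K$ be a diagonal matrix such that $KK^*$ has the simple eigenvalues $0,\beta,2\beta,\xi_1,\dots,\xi_m$. Let $x=(0,0,0,A,\dots,A)$ with $A$ large. Taking $t=\frac12$ in (2.3) shows that $\omega\le\sqrt2\,\varepsilon$.

We perturb only the first three components of $g$, in such a way that

$$\mu(\{0\})=\frac{\varepsilon^2}4\Pi(2\beta),\qquad\mu(\{\beta\})=\frac{\varepsilon^2}2\,\frac{\Pi(2\beta)}{\Pi(\beta)},\qquad\mu(\{2\beta\})=\frac{\varepsilon^2}4 .$$

These data are admissible, and $\Lambda_m\le\int\Pi^2d\mu\le\varepsilon^2$.

As $A\to\infty$, the measure $\mu/A^2$ tends to a measure with support $\{\xi_1,\dots,\xi_m\}$. Hence $\Lambda_{m-1}\to\infty$, while $p_m\to\Pi$ and $\pi_m\to\Pi$. For large $A$ the rule therefore stops at $k=m$. The component belonging to $2\beta$ shows that, for both CGNE and CGME,

$$\lim_{A\to\infty}\|x-x_k\|\ge(1-\Pi(2\beta))\,\frac{\varepsilon}{2\sqrt{2\beta}}>\frac13m^{1/4}\varepsilon . \tag{6.1}$$

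By Theorem 5.3, $e_{\rm opt}/\omega$ is unbounded for these two methods as $m$ and $A$ grow.

Now let $\Omega(\lambda)=\lambda(\lambda-\beta)(\lambda-2\beta)\Pi(\lambda)$. For every polynomial $u$ of degree at most $m+1$, the sum of $u(\lambda)/\Omega'(\lambda)$ over the $m+3$ zeros of $\Omega$ vanishes. At these zeros, $\pi_{m+2}(\lambda)$ is therefore proportional to $1/(\mu(\{\lambda\})\Omega'(\lambda))$. Our choice of masses gives

$$\pi_{m+2}(0)=1,\qquad\pi_{m+2}(\beta)=-1,\qquad\pi_{m+2}(2\beta)=1,\qquad\pi_{m+2}(\xi_i)=O(A^{-2}).$$

The CGME iterate $x_{m+2}$ thus contains none of the noise at $2\beta$, and

$$\lim_{A\to\infty}\|x-x_{m+2}\|^2=\frac{4\mu(\{\beta\})}{\beta}\le2\sqrt m\,e^{-\sqrt m}\,\varepsilon^2 .$$

Together with (6.1), this rules out (5.1) for CGME.

As in [6, Example 6.1], one iterate profits here from an exceptional value of an orthogonal polynomial. For the $\nu$-method the polynomials are fixed, so such a coincidence survives every perturbation and defeats the rule of [6]. For CGME the coincidence depends on the noise, and Theorem 5.3 shows that it cannot lower the worst-case error by more than a constant factor.

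## References

1. H. W. ENGL AND H. GFRERER, A posteriori parameter choice for general regularization methods for solving linear ill-posed problems, *Appl. Numer. Math.* **4** (1988), 395–417.
2. H. GFRERER, An a posteriori parameter choice for ordinary and iterated Tikhonov regularization of ill-posed problems leading to optimal convergence rates, *Math. Comp.* **49** (1987), 507–522.
3. U. HÄMARIK AND R. PALM, On rules for stopping the conjugate gradient type methods in ill-posed problems, *Math. Model. Anal.* **12** (2007), 61–70.
4. M. HANKE, "Conjugate Gradient Type Methods for Ill-Posed Problems," Longman, Harlow, 1995.
5. M. HANKE, The minimal error conjugate gradient method is a regularization method, *Proc. Amer. Math. Soc.* **123** (1995), 3487–3497.
6. M. HANKE AND H. W. ENGL, An optimal stopping rule for the ν-method for solving ill-posed problems, using Christoffel functions, *J. Approx. Theory* **79** (1994), 89–108.
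7. M. R. HESTENES AND E. STIEFEL, Methods of conjugate gradients for solving linear systems, *J. Res. Nat. Bur. Standards* **49** (1952), 409–436.
8. L. HUCKER AND M. REISS, Early stopping for conjugate gradients in statistical inverse problems, arXiv:2406.15001, 2024.
9. L. HUCKER, M. REISS, AND T. STARK, Comparing regularisation paths of (conjugate) gradient estimators in ridge regression, arXiv:2503.05542, 2025.
10. Z. JIA, The regularization theory of the Krylov iterative solvers LSQR and CGLS for linear discrete ill-posed problems, part I: The simple singular value case, arXiv:1701.05708, 2017.
11. A. S. NEMIROVSKII, The regularizing properties of the adjoint gradient method in ill-posed problems, *USSR Comput. Math. and Math. Phys.* **26**, No. 2 (1986), 7–16.
12. T. RAUS AND U. HÄMARIK, On the quasioptimal regularization parameter choices for solving ill-posed problems, *J. Inverse Ill-Posed Probl.* **15** (2007), 419–439.
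13. G. SZEGÖ, "Orthogonal Polynomials," 4th ed., Amer. Math. Soc. Colloq. Publ., Vol. 23, Amer. Math. Soc., Providence, RI, 1975.
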